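# A Short Proof of Global Convergence for a Non-Monotonic Adaptive Trust Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Xu, Zhu and Xiao proposed a non-monotonic adaptive trust region algorithm whose main convergence theorem states that $\liminf_{k\to\infty}\|g_k\|=0$. We give a self-contained proof consisting of one lemma and one passage to the upper limit. Their printed rejection step leaves the radius unchanged, and we complete it with their own contraction rule. The proof uses no monotone auxiliary sequence, no maximizing indices and no convergence of function values. It assumes a twice continuously differentiable objective, a compact initial level set, bounded model matrices and the usual Cauchy decrease. The original upper bound on the radius multiplier is not needed. With that bound, the whole gradient sequence tends to zero. An example with prescribed bounded model matrices shows that this stronger conclusion can fail without it.

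**Keywords:** non-monotonic technique; adaptive radius; trust region algorithm; global convergence

**MSC:** 49M37; 65K05; 90C30

## 1. Introduction

This paper concerns the problem

$$\min h(x),\quad x\in\mathbb R^n, \tag{1}$$

with $h\in C^2(\mathbb R^n)$. Write $h_k=h(x_k)$ and $g_k=\nabla h(x_k)$, and let $\|\cdot\|$ denote the Euclidean norm. Given a symmetric matrix $B_k$ and a radius $\Delta_k$, a trust region (TR) method [1] takes its trial step $t_k$ from

$$\min\ \varpi_k(t)=g_k^Tt+\tfrac12t^TB_kt\quad\text{s.t.}\quad\|t\|\le\Delta_k. \tag{2}$$

It then compares the reduction achieved with the predicted reduction $\mathrm{Pred}_k=-\varpi_k(t_k)$.

Fan and Yuan [2] and Zhang et al. [3] made the radius proportional to $\|g_k\|$. For monotone methods of this kind, Curtis et al. [4] gave a concise analysis. They bound the proportionality factor from below, so that each accepted step gains a fixed multiple of $\|g_k\|^2$.

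A non-monotonic method measures the reduction from a reference value that may exceed $h_k$. Grippo et al. [5] used $h_{l(k)}=\max_{0\le j\le p(k)}h_{k-j}$, where $p(0)=0$ and $0\le p(k)\le\min\{p(k-1)+1,M\}$ for a fixed integer $M$. Zhang and Hager [6] used a weighted average of past values. Ahookhosh and Amini [7] used

$$R_k=\vartheta_kh_{l(k)}+(1-\vartheta_k)h_k,\qquad 0\le\vartheta_k\le1. \tag{3}$$

Xu, Zhu and Xiao [8] combined (3) with a new adaptive radius in their NATR algorithm. Their main result [8, Theorem 1] is that $\liminf_{k\to\infty}\|g_k\|=0$ under assumptions H1–H3 below. It is preceded by seven lemmas, three of which are quoted from other papers. One of these three is the identity

$$\lim_{k\to\infty}h_{l(k)}=\lim_{k\to\infty}h_k, \tag{4}$$

which goes back to a backward induction in [5]. The last step of their proof also uses a positive lower bound on the radius multiplier, which is not derived there.

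Related methods have been analyzed in several ways. Grapiglia and Sachs [9] gave a unified theory for line searches, whose application to (3) again relies on (4). The shortest argument known to us is the first half of the proof in [5], used for a TR method by Kamandi and Amini [10]. It shows that $h_{l(k)}$ is monotone and convergent, and then compares $h_{l(k)}$ with $h_{l(l(k)-1)}$. Dai [11] estimated maxima over successive blocks of iterations. Recently, Ding et al. [12] constructed a decreasing merit function for direct search. Each of these arguments first recovers a monotone sequence from the non-monotone one.

We show that this step can be omitted. The reference values cannot have a larger upper limit than the function values, so taking upper limits in the decrease inequality proves the theorem at once. The decrease inequality itself is derived by the method of [4], and we claim no novelty for that method. Taking upper limits is also a familiar device for difference inequalities with delay. Our contribution is to use it in place of the whole non-monotonic analysis. The resulting proof gives the theorem of [8] from H1 and the boundedness of $B_k$ alone.

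Section 2 states the algorithm and the assumptions. Section 3 contains the proof. Section 4 compares it with earlier arguments and gives an example, and Section 5 concludes.

## 2. The Algorithm

Apart from a freely chosen initial value, the radius in [8] is

$$\Delta_k=\min\{c_k\lambda_k\|g_k\|,\ \Delta_{\max}\}. \tag{5}$$

The number $\lambda_k$ is computed from Geršgorin bounds for $B_k$. It is reset to a constant $\theta>0$ whenever it falls outside $(\omega,1/\omega)$, where $\omega>0$. We need only the resulting bounds

$$0<\lambda_-\le\lambda_k\le\lambda_+,$$

with $\lambda_-=\min\{\omega,\theta\}$ and $\lambda_+=\max\{1/\omega,\theta\}$.

As in [8, Remark 2], the trial steps satisfy the Cauchy decrease condition

$$\|t_k\|\le\Delta_k,\qquad \mathrm{Pred}_k\ge\delta\|g_k\|\min\Big\{\Delta_k,\frac{\|g_k\|}{\|B_k\|}\Big\} \tag{6}$$

for a fixed $\delta\in(0,1)$, the quotient being $+\infty$ if $B_k=0$. An exact solution of (2) satisfies (6) with $\delta=\frac12$. Indeed, if $s$ is the minimum in (6), then $t=-sg_k/\|g_k\|$ is feasible and $-\varpi_k(t)\ge s\|g_k\|-\frac12s^2\|B_k\|\ge\frac12s\|g_k\|$.

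A trial step is judged by the ratio

$$\tilde r_k=\frac{R_k-h(x_k+t_k)}{\mathrm{Pred}_k}.$$

The only property of (3) that we use is

$$h_k\le R_k\le W_k:=\max\{h_j:\ \max\{0,k-M\}\le j\le k\}. \tag{7}$$

**Algorithm 1** (NATR).

- **Step 0.** Choose $x_0$, a symmetric $B_0$, $\lambda_0\in[\lambda_-,\lambda_+]$, positive $c_0,\Delta_0,\Delta_{\max}$, and constants $0<\tau_1<1<\tau_2$ and $0<\mu_1<\mu_2<1$. Put $k=0$.
- **Step 1.** Stop if $g_k=0$.
- **Step 2.** Compute a trial step $t_k$ satisfying (6).
- **Step 3.** If $\tilde r_k<\mu_1$, reject the trial: replace $c_k$ by $\tau_1c_k$, recompute $\Delta_k$ from (5), and return to Step 2. Otherwise accept it and put $x_{k+1}=x_k+t_k$.
- **Step 4.** Put $c_{k+1}=\tau_2c_k$ if $\tilde r_k\ge\mu_2$, and $c_{k+1}=c_k$ otherwise.
- **Step 5.** Form a symmetric $B_{k+1}$ and $\lambda_{k+1}\in[\lambda_-,\lambda_+]$, and compute $\Delta_{k+1}$ from (5). Increase $k$ by one and return to Step 1.

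**Remark 1.** As printed in [8], Step 3 returns to Step 2 with the subproblem unchanged. We have inserted the contraction that [8, Equation (8)] prescribes for this case. No generality is lost, since an infinite sequence of iterates produced without contraction is a run of Algorithm 1 with no rejections.

One may also count each rejection as an iteration with $x_{k+1}=x_k$, as in [8, Lemma 4]. This convention is covered too. After renumbering by accepted steps, (7) still holds, because the window contains only points among the last $M+1$ accepted ones. The proof below allows $B_k$, $\lambda_k$ and $R_k$ to change between trials within their bounds, and repeating each iterate finitely often does not affect the conclusions.

The assumptions of [8] are as follows.

**H1:** The set $\tilde L(x_0)=\{x:h(x)\le h_0\}$ is compact.

**H2:** The quantities $\|B_k\|$, $\|g_k\|$ and $\|\nabla^2h(x)\|$ are uniformly bounded.

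**H3:** The multipliers satisfy $c_k\le\bar c$ for some constant $\bar c$.

Our main theorem uses only H1 and the following part of H2.

**H2′:** There is $M_B>0$ with $\|B_k\|\le M_B$ for all $k$.

## 3. Convergence Analysis

**Lemma 1.** *Let H1 and H2′ hold. Then the iterates of Algorithm 1 lie in $\tilde L(x_0)$, and only finitely many trials are rejected at each iterate. Moreover, there is $\sigma>0$ such that every accepted step satisfies*

$$h_{k+1}\le R_k-\sigma\|g_k\|^2. \tag{8}$$

**Proof.** An accepted step satisfies

$$h_{k+1}\le R_k-\mu_1\mathrm{Pred}_k\le R_k, \tag{9}$$

so (7) and induction give $h_k\le h_0$. Every radius is at most $\max\{\Delta_0,\Delta_{\max}\}$, where $\Delta_0$ means the value chosen in Step 0. By H1, all iterates and trial points therefore lie in one closed ball. On this ball, $\|\nabla h\|\le M_g$ and $\|\nabla^2h\|\le M_G$ for some positive constants.

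Put $L=M_B+M_G$ and $\kappa=(1-\mu_1)\delta/L\le1/M_B$. If a trial has $\Delta_k\le\kappa\|g_k\|$, then (6) gives

$$(1-\mu_1)\mathrm{Pred}_k\ge L\kappa\|g_k\|\Delta_k\ge L\Delta_k^2.$$

Such a trial is accepted, because (7) and Taylor's theorem yield

$$R_k-h(x_k+t_k)\ge h_k-h(x_k+t_k)\ge\mathrm{Pred}_k-L\Delta_k^2\ge\mu_1\mathrm{Pred}_k.$$

Every trial after the very first uses (5), so it can be rejected only if $c_k>\kappa/\lambda_+$. Since only rejections decrease the multiplier, at all times

$$c_k\ge c_-:=\tau_1\min\{c_0,\kappa/\lambda_+\}>0.$$

This excludes infinitely many consecutive rejections, which would drive $c_k$ to zero. It also shows that the minimum in (6) is at least $\rho\|g_k\|$, where

$$\rho=\min\{c_-\lambda_-,\ \Delta_0/M_g,\ \Delta_{\max}/M_g,\ 1/M_B\}.$$

Hence (9) gives (8) with $\sigma=\mu_1\delta\rho$. □

**Theorem 1** (Global Convergence). *Let H1 and H2′ hold. Then Algorithm 1 either stops at a stationary point or generates an infinite sequence with*

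$$\liminf_{k\to\infty}\|g_k\|=0.$$

*In particular, this holds under H1, H2 and H3.*

**Proof.** Suppose that the algorithm does not stop. By Lemma 1 and H1, the sequence $\{h_k\}$ is infinite and bounded, so $\bar h=\limsup_k h_k$ is finite. For $k\ge M$, (7) gives $R_k\le\sup_{j\ge k-M}h_j$, and this supremum tends to $\bar h$. Taking upper limits in (8), we obtain

$$\bar h\le\bar h-\sigma\liminf_{k\to\infty}\|g_k\|^2 .$$

Since $\sigma>0$, the lower limit is zero. □

This completes the proof of [8, Theorem 1]. It follows that the stopping test $\|g_k\|\le\varepsilon$ used in [8] is met after finitely many trials for every $\varepsilon>0$. The remaining results are supplements.

**Remark 2.** The two proofs use only $h_k\le R_k\le h_0$ and $\limsup R_k\le\limsup h_k$. They therefore also apply to windows of unbounded length $p(k)$, provided that $k-p(k)\to\infty$.

They apply as well to averages of the type in [6], namely $R_0=h_0$ and $R_k=\beta_kR_{k-1}+(1-\beta_k)h_k$ with $0\le\beta_k\le\beta<1$. Here (9) gives $h_k\le R_k\le R_{k-1}\le h_0$. The condition on upper limits holds because $R_k$ is a convex combination of $h_0,\dots,h_k$ in which $h_j$ has weight at most $\beta^{k-j}$.

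Assumption H3 yields a stronger conclusion. The argument, which limits the growth of the gradient across one window, follows Dai [11].

**Corollary 1.** *Let H1, H2′ and H3 hold, and let Algorithm 1, with reference values satisfying (7), generate an infinite sequence. Then $\sum_k\|g_k\|^2<\infty$, and hence $g_k\to0$.*

**Proof.** For $k\ge1$, (5) and H3 give $\|t_k\|\le\bar c\lambda_+\|g_k\|$. Thus $\|g_{k+1}\|\le K\|g_k\|$ with $K=1+M_G\bar c\lambda_+$. Since $h_{k+1}\le W_k$, the bounded sequence $\{W_k\}$ is non-increasing.

For $k\ge M+2$, choose $i$ with $k-M-1\le i<k$ and $h_{i+1}=W_k$. By (7) and (8),

$$\sigma K^{-2(M+1)}\|g_k\|^2\le\sigma\|g_i\|^2\le W_i-W_k\le W_{k-M-1}-W_k.$$

The right-hand sides telescope to a finite sum. □

## 4. Comparison and an Example

Table 1 lists what each argument establishes in order to pass from a decrease inequality such as (8) to stationarity. The cited papers treat different algorithms, so only this passage is compared.

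**Table 1.** Treatment of non-monotonicity.

| Argument | Monotone sequence | Further steps |
|---|---|---|
| Function values [7–9] | $h_{l(k)}$ | Bound on step lengths, uniform continuity and backward induction, leading to (4) |
| Nested indices [5,10] | $h_{l(k)}$ | Choice of maximizing indices, substitution of $l(k)-1$ for $k$, limit along these indices |
| Blocks [11] | Block maxima | Induction within each block, summation over blocks |
| Merit function [12] | Corrected maximum | Choice of corrections, decrease lemma, summation |
| Theorem 1 | None | One upper limit |

The saving is largest against the first row, which is the route of [8], and smallest against the second. The first route cannot give Theorem 1 in its present generality, because (4) may be false under H1 and H2′.

**Example 1.** Let $n=1$ and $h(x)=3x^4-4x^3$, so that H1 holds and $h'(x)=12x^2(x-1)$. Take $M=2$, $R_k=W_k$, $\tau_2=2$, $\Delta_0=\Delta_{\max}=2$ and $c_0=512/\lambda_-$. For $i\ge0$, put $e_i=2^{-i-3}$ and

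$$x_{3i}=-e_i,\qquad x_{3i+1}=\tfrac12,\qquad x_{3i+2}=1+\tfrac14e_i^3.$$

Define $t_k=x_{k+1}-x_k$ and $B_k=-g_k/t_k$. These matrices are prescribed directly, not by a quasi-Newton formula. We check that they produce a run of Algorithm 1.

The gradients are

$$g_{3i}=-12e_i^2(1+e_i),\qquad g_{3i+1}=-\tfrac32,\qquad g_{3i+2}=3e_i^3\big(1+\tfrac14e_i^3\big)^2.$$

For $3i\le k\le3i+2$, the numbers $g_k$ and $t_k$ have opposite signs, $3e_i^3\le|g_k|\le\frac32$ and $\frac12\le|t_k|\le2$. Hence $0<B_k\le3$, which gives H2′. Moreover, $t_k$ minimizes $\varpi_k$ on $\mathbb R$, and $\mathrm{Pred}_k=\frac12|g_kt_k|$.

Next, $h_{3i}=3e_i^4+4e_i^3>0$, $h_{3i+1}=-\frac5{16}$ and $h_{3i+2}<-\frac9{10}$. Thus $R_k=h_{3i}$ for these three indices, and

$$\begin{aligned}
R_{3i}-h_{3i+1}&>\tfrac5{16}>\tfrac{27}{128}\ge|g_{3i}|\ge\mathrm{Pred}_{3i},\\
R_{3i+1}-h_{3i+2}&>\tfrac9{10}>\tfrac34\big(\tfrac12+\tfrac14e_i^3\big)=\mathrm{Pred}_{3i+1},\\
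R_{3i+2}-h_{3i+3}&>\tfrac72e_i^3>|g_{3i+2}|\ge\mathrm{Pred}_{3i+2}.
\end{aligned}$$

Every ratio therefore exceeds $1$, so $c_k=2^kc_0$ and $c_k\lambda_k|g_k|\ge8^i\cdot512\cdot3e_i^3=3$. Consequently $\Delta_k=2$, and $t_k$ is the exact solution of (2) for every $k$.

In this run $\{h_k\}$ does not converge, and $|g_{3i+1}|=\frac32$ for all $i$. So (4) fails, and the lower limit in Theorem 1 cannot be replaced by a limit under H1 and H2′ alone.

## 5. Conclusions

Global convergence of the NATR algorithm follows from two facts. Trials with a small radius relative to the gradient are accepted, which gives the decrease inequality (8). The upper limit of the reference values is at most that of the function values, which turns (8) into $\liminf\|g_k\|=0$. For a twice continuously differentiable objective and steps with Cauchy decrease, this requires only a compact initial level set and bounded model matrices. An upper bound on the radius multiplier plays no part in that proof, but it strengthens the conclusion to $g_k\to0$.

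As in [8], the boundedness of $B_k$ is a hypothesis. We have not examined whether a particular quasi-Newton update guarantees it.

## References

1. Conn, A.R.; Gould, N.I.M.; Toint, P.L. *Trust-Region Methods*; SIAM: Philadelphia, PA, USA, 2000.
2. Fan, J.; Yuan, Y. A new trust region algorithm with trust region radius converging to zero. In *Proceedings of the 5th International Conference on Optimization: Techniques and Applications*, Hong Kong, 2001; pp. 786–794.
3. Zhang, X.; Zhang, J.; Liao, L. An adaptive trust region method and its convergence. *Sci. China Ser. A* **2002**, *45*, 620–631.
4. Curtis, F.E.; Lubberts, Z.; Robinson, D.P. Concise complexity analyses for trust-region methods. *arXiv* **2018**, arXiv:1802.07843.
5. Grippo, L.; Lampariello, F.; Lucidi, S. A nonmonotone line search technique for Newton's method. *SIAM J. Numer. Anal.* **1986**, *23*, 707–716.
6. Zhang, H.; Hager, W.W. A nonmonotone line search technique and its application to unconstrained optimization. *SIAM J. Optim.* **2004**, *14*, 1043–1056.
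7. Ahookhosh, M.; Amini, K. An efficient nonmonotone trust-region method for unconstrained optimization. *Numer. Algorithms* **2012**, *59*, 523–540.
8. Xu, M.; Zhu, Q.; Xiao, H. An improved non-monotonic adaptive trust region algorithm for unconstrained optimization. *Mathematics* **2024**, *12*, 3398.
9. Grapiglia, G.N.; Sachs, E.W. A generalized worst-case complexity analysis for non-monotone line searches. *arXiv* **2019**, arXiv:1911.06072.
10. Kamandi, A.; Amini, K. A new nonmonotone adaptive trust region algorithm. *Appl. Math.* **2022**, *67*, 233–250; arXiv:1902.06209.
11. Dai, Y.H. On the nonmonotone line search. *J. Optim. Theory Appl.* **2002**, *112*, 315–330.
12. Ding, A.; Tran, T.H.; Vicente, L.N. Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization. *arXiv* **2026**, arXiv:2609.11567.
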